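\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}

\title{A Short Route to the Stability of Diffusion Fr\'{e}chet Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\'{i}az Mart\'{i}nez, Lee, Kim and Mio showed that diffusion Fr\'{e}chet
functions, their gradient fields, and their analogues on weighted networks
are Lipschitz in the underlying probability measure for the 1-Wasserstein
distance. We derive each of the three estimates from one displayed
calculation. The first comes from writing the squared diffusion distance
as an integral over an interval. The other two come from factoring a
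difference of squares and applying the Cauchy--Schwarz inequality once.
Both Euclidean constants are optimal, and the one for gradient fields
corrects the original statement at small scales. On networks, the trace
of the heat kernel drops out of the estimate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A distribution with several clusters is poorly summarized by its mean,
or by the quadratic Fr\'{e}chet function that the mean minimizes.
D\'{i}az Mart\'{i}nez {\em et al.}\,\cite{dlkm} obtained a richer summary
by measuring scatter with the diffusion distance $d_t$, $t>0$
\cite{coifman}. To a probability measure $\alpha$ on $\real^d$ they
attach the {\em diffusion Fr\'{e}chet function\/}
\begin{equation} \label{E:frechet}
V_{\alpha,t}(x) = \int_{\real^d} d_t^2(x,y)\, d\alpha(y) \,,
\end{equation}
and to a distribution $\xi$ on the nodes of a network, an analogous
{\em diffusion Fr\'{e}chet vector\/} $F_{\xi,t}$. Their main theoretical
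result is that these summaries are stable for the Wasserstein distance
$W_1$. It has three parts, Theorems 1--3 of \cite{dlkm}, which concern
$V_{\alpha,t}$, $\nabla V_{\alpha,t}$ and $F_{\xi,t}$, respectively.
(Numbering and constants refer to the arXiv version.)

The original proofs rest on three auxiliary estimates. Two are obtained
by differentiating the Gaussian, and then a vector field derived from it,
along segments in $\real^d$ (cf.\,\cite{dmm}). The third comes from
expanding $d_t^2$ in eigenvectors of the graph Laplacian and bounding
their entries one at a time. This paper proves all three parts without
these calculations. We keep the hypotheses and the numbering of
\cite{dlkm}. Theorem~\ref{T:function} has the original constant, and
Theorem~\ref{T:network} has a smaller one. Theorem~\ref{T:gradient} has
the optimal constant. It implies the original gradient estimate for
$t \geq e/(2e+4)$, and we show that for all smaller $t$ that estimate is
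false as stated, owing to a dropped factor $1/(2t)$.

The tools are classical. As in \cite{dlkm}, we average a pointwise bound
over a coupling, which is the easy half of Kantorovich--Rubinstein
duality \cite{villani}, and we use the maximum of $ue^{-u}$. The proof of
Theorem~\ref{T:gradient} combines two known ideas. One is the reading of
the Cauchy--Schwarz inequality as a ``quadruple inequality'' for squared
distances, which Sch\"{o}tz applies to Fr\'{e}chet means
\cite[Section 3.2.1]{schotz}. The other is that the Gaussian embedding
into Hilbert space is Lipschitz \cite[Lemma 5.3]{pwz}, the property behind
comparisons of kernel and Wasserstein distances \cite{sgfsl,vayer}.
Everything needed is proved below.

Stability has since been studied on Riemannian manifolds and more general
metric spaces by Hang {\em et al.}\,\cite{hmm} and by Mio and Needham
\cite{mn}, who work with roots of Fr\'{e}chet functions. To our knowledge,
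the proofs in \cite{dlkm} have remained the simplest ones in the
literature for the estimates considered here.

Section~\ref{S:distance} recalls the definitions and records the
elementary formulas to be used. Section~\ref{S:euclid} treats measures on
Euclidean space and Section~\ref{S:network} treats networks.
Section~\ref{S:remarks} compares the arguments with the earlier ones.

\section{Diffusion Maps and Distances} \label{S:distance}

Fix $t>0$. On $\real^d$, write
$G_t(x,y) = e^{-\|x-y\|^2/(4t)}/C_d(t)$ for the heat kernel, where
$C_d(t) = (4\pi t)^{d/2}$, and abbreviate
\[
C = C_d(2t) \,.
\]
The diffusion map is $\Psi_t(x) = G_t(x,\cdot) \in \mathbb{L}_2(\real^d)$,
and the diffusion distance is $d_t(x,y) = \|\Psi_t(x) - \Psi_t(y)\|$.
Completing the square in the Gaussian integral gives
$\langle \Psi_t(x), \Psi_t(y) \rangle = G_{2t}(x,y)$. Therefore
\begin{equation} \label{E:radial}
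d_t^2(x,y) = \frac{2}{C}\left(1 - e^{-\|x-y\|^2/(8t)}\right)
= \int_0^{\|x-y\|} h(r)\, dr \,,
\qquad h(r) = \frac{r\, e^{-r^2/(8t)}}{2tC} \,.
\end{equation}

Next, consider a connected network on the nodes $1, \ldots, n$, $n \geq 2$,
with symmetric weights $w_{ij} \geq 0$. Its Laplacian is the symmetric
matrix $\Delta$ given by $(\Delta v)_i = \sum_j w_{ij}(v_i - v_j)$. It has
eigenvalues $0 = \lambda_1 < \lambda_2 \leq \ldots \leq \lambda_n$ and
orthonormal eigenvectors $\phi_1, \ldots, \phi_n$, with $\phi_1$ constant.
Here the diffusion map is $\Psi_t(i) = e^{-t\Delta} e_i$, where
$e_1, \ldots, e_n$ is the standard basis of $\real^n$, and again
$d_t(i,j) = \|\Psi_t(i) - \Psi_t(j)\|$.

In either setting, the factorization
$\|a\|^2 - \|b\|^2 = \langle a-b, a+b \rangle$ reads
\begin{equation} \label{E:squares}
d_t^2(x,y) - d_t^2(x,z) =
\big\langle \Psi_t(y) - \Psi_t(z),\;
\Psi_t(y) + \Psi_t(z) - 2\Psi_t(x) \big\rangle \,.
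\end{equation}
We also need the numerical inequality
\begin{equation} \label{E:scalar}
r\, e^{-sr^2} \leq \frac{1}{\sqrt{2es}} \qquad (r \geq 0,\ s>0) \,.
\end{equation}
After squaring and setting $u = 2sr^2$, this is $u \leq e^{u-1}$, with
equality at $u=1$.

\section{Fr\'{e}chet Functions on Euclidean Space} \label{S:euclid}

Let $\mathcal{P}_1(\real^d)$ be the set of Borel probability measures on
$\real^d$ with finite first moment. By a {\em coupling\/} of $\alpha$ and
$\beta$ we mean a pair of random variables $(Y,Z)$, on a common
probability space, with laws $\alpha$ and $\beta$.

\begin{definition}[cf.\,\cite{villani}] \label{D:wass}
For $\alpha, \beta \in \mathcal{P}_1(\real^d)$, the distance
$W_1(\alpha,\beta)$ is the infimum of $\E \|Y-Z\|$ over all couplings
$(Y,Z)$ of $\alpha$ and $\beta$.
\end{definition}

\begin{theorem}[Fr\'{e}chet functions] \label{T:function}
For all $\alpha, \beta \in \mathcal{P}_1(\real^d)$ and $t>0$,
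\[
\|V_{\alpha,t} - V_{\beta,t}\|_\infty \leq
\frac{1}{C_d(2t)\sqrt{et}}\, W_1(\alpha,\beta) \,.
\]
\end{theorem}

\begin{proof}
By \eqref{E:scalar} with $s = 1/(8t)$, we have
$0 \leq h \leq 1/(C\sqrt{et})$. For any $x$ and any coupling $(Y,Z)$,
formula \eqref{E:radial} and the triangle inequality then give
\[
|V_{\alpha,t}(x) - V_{\beta,t}(x)|
= \left| \E \int_{\|x-Z\|}^{\|x-Y\|} h(r)\, dr \right|
\leq \frac{\E\|Y-Z\|}{C\sqrt{et}} \,.
\]
Take the infimum over couplings.
\end{proof}

The gradient of $d_t^2(\cdot,y)$ at $x$ has norm $h(\|x-y\|)$, which is
bounded. Thus $V_{\alpha,t}$ is differentiable, by dominated convergence.

\begin{theorem}[Gradient fields] \label{T:gradient}
For all $\alpha, \beta \in \mathcal{P}_1(\real^d)$ and $t>0$,
\[
\sup_{x \in \real^d} \|\nabla V_{\alpha,t}(x) - \nabla V_{\beta,t}(x)\|
\leq \frac{1}{2t\, C_d(2t)}\, W_1(\alpha,\beta) \,.
\]
\end{theorem}

\begin{proof}
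Since $h(r) \leq r/(2tC)$, formula \eqref{E:radial} gives
$d_t(x,y) \leq \|x-y\|/\sqrt{4tC}$. Let $f = V_{\alpha,t} - V_{\beta,t}$
and let $(Y,Z)$ be a coupling. Subtract \eqref{E:squares} at $x'$ from
\eqref{E:squares} at $x$. By the Cauchy--Schwarz inequality,
\[
\begin{split}
|f(x) - f(x')|
&= 2 \left| \E \big\langle \Psi_t(Y) - \Psi_t(Z),\,
\Psi_t(x) - \Psi_t(x') \big\rangle \right| \\
&\leq 2\, d_t(x,x')\, \E\, d_t(Y,Z)
\leq \frac{\E\|Y-Z\|}{2tC}\, \|x-x'\| \,.
\end{split}
\]
Hence $\|\nabla f\| \leq \E\|Y-Z\|/(2tC)$ everywhere, and we take the
infimum over couplings.
\end{proof}

\begin{example} \label{X:sharp}
Point masses show that neither constant can be lowered. Let $v$ be a unit
vector, let $0 \leq b < a$, and take $\alpha = \delta_{av}$ and
$\beta = \delta_{bv}$, so that $W_1(\alpha,\beta) = a-b$. As
$a \downarrow b$,
\[
\frac{V_{\alpha,t}(0) - V_{\beta,t}(0)}{W_1(\alpha,\beta)}
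= \frac{1}{a-b} \int_b^a h(r)\, dr \longrightarrow h(b) \,,
\]
and $h(2\sqrt{t}) = 1/(C\sqrt{et})$. For $b=0$ and $a \downarrow 0$,
\[
\frac{\|\nabla V_{\alpha,t}(0) - \nabla V_{\beta,t}(0)\|}{W_1(\alpha,\beta)}
= \frac{h(a)}{a} \longrightarrow \frac{1}{2tC} \,.
\]
\end{example}

Theorem 2 of \cite{dlkm} is stated with the constant $(e+2)/(eC)$. By
Theorem~\ref{T:gradient} and Example~\ref{X:sharp}, that statement holds
precisely when $1/(2t) \leq (e+2)/e$, that is, when $t \geq e/(2e+4)$.
The cause is a factor $1/(2t)$ that is lost in the last display of the
original proof. With the factor restored, that proof gives
$(e+2)/(2teC)$, which is $1+2/e$ times the constant in
Theorem~\ref{T:gradient} at every scale.

\section{Fr\'{e}chet Vectors on Networks} \label{S:network}

For a probability distribution $\xi$ on the nodes, the diffusion
Fr\'{e}chet vector has entries
$F_{\xi,t}(\ell) = \sum_i d_t^2(\ell,i)\, \xi_i$. Following \cite{dlkm},
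we measure the cost of transport by the commute-time distance. Let
$\Delta^{-1/2}$ be the symmetric matrix that sends $\phi_1$ to $0$ and
$\phi_k$ to $\lambda_k^{-1/2}\phi_k$ for $k \geq 2$.

\begin{definition}
The commute-time distance is
\[
d_{CT}(i,j) =
\left( \sum_{k=2}^n \frac{(\phi_k(i) - \phi_k(j))^2}{\lambda_k} \right)^{1/2}
= \|\Delta^{-1/2}(e_i - e_j)\| \,,
\]
and $W_1(\xi,\zeta)$ is the infimum of $\E\, d_{CT}(Y,Z)$ over all
couplings $(Y,Z)$ of $\xi$ and $\zeta$.
\end{definition}

The stability constant is expressed through the operator norm of
$\Delta^{1/2} e^{-2t\Delta}$,
\[
m_t = \max_{k \geq 2} \sqrt{\lambda_k}\, e^{-2\lambda_k t} \,.
\]
The rightmost bound in the next theorem is the one in
\cite[Theorem 3]{dlkm}.

\begin{theorem}[Fr\'{e}chet vectors] \label{T:network}
For all probability distributions $\xi, \zeta$ on the nodes of a connected
weighted network and all $t>0$,
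\[
\|F_{\xi,t} - F_{\zeta,t}\|_\infty
\leq \sqrt{6}\, m_t\, W_1(\xi,\zeta)
\leq 4 \sqrt{\frac{\Tr e^{-2t\Delta} - 1}{2et}}\; W_1(\xi,\zeta) \,.
\]
\end{theorem}

\begin{proof}
Let $i \neq j$ and let $\ell$ be any node. The vector $e_i - e_j$ is
orthogonal to $\phi_1$, and $e_i + e_j - 2e_\ell$ has norm $\sqrt{2}$ or
$\sqrt{6}$. By \eqref{E:squares}, the symmetry of $\Delta$ and the
Cauchy--Schwarz inequality,
\[
\begin{split}
|d_t^2(\ell,i) - d_t^2(\ell,j)|
&= \left| \big\langle \Delta^{-1/2}(e_i - e_j),\;
\Delta^{1/2} e^{-2t\Delta}(e_i + e_j - 2e_\ell) \big\rangle \right| \\
&\leq \sqrt{6}\, m_t\, d_{CT}(i,j) \,.
\end{split}
\]
This bound is trivial for $i=j$. Averaging it over a coupling and taking
the infimum proves the first inequality. For the second,
\eqref{E:scalar} with $r = \sqrt{\lambda_k}$ and $s=t$ gives
$m_t \leq e^{-\lambda_2 t}/\sqrt{2et}$, and $e^{-2\lambda_2 t}$ is one
term of the sum $\sum_{k \geq 2} e^{-2\lambda_k t} = \Tr e^{-2t\Delta} - 1$.
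\end{proof}

Choosing $s=2t$ in \eqref{E:scalar} instead gives $m_t \leq 1/\sqrt{4et}$,
and hence an estimate whose constant is the same for all networks:
\begin{equation} \label{E:universal}
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq
\sqrt{\frac{3}{2et}}\; W_1(\xi,\zeta) \,.
\end{equation}

\begin{example}
Give every edge of the complete graph on $n$ nodes the weight $\lambda/n$,
where $\lambda>0$. Then $\lambda_2 = \ldots = \lambda_n = \lambda$, so
distinct nodes have $d_t^2 = 2e^{-2\lambda t}$ and
$d_{CT}^2 = 2/\lambda$. For point masses $\xi, \zeta$ at distinct nodes,
\[
\|F_{\xi,t} - F_{\zeta,t}\|_\infty = 2e^{-2\lambda t}
= \sqrt{2}\, m_t\, W_1(\xi,\zeta) \,.
\]
On these networks, the first bound of Theorem~\ref{T:network} is thus
within a factor $\sqrt{3}$ of optimal. For fixed $\lambda$ and $t$, the
trace bound grows like $\sqrt{n-1}$.
\end{example}

\section{Concluding Remarks} \label{S:remarks}

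The original argument treats the three estimates with three separate
calculations. Here Theorems~\ref{T:gradient} and~\ref{T:network} both
follow from the identity \eqref{E:squares}. For gradient fields, bounding
the increments of $V_{\alpha,t} - V_{\beta,t}$ removes the need to
differentiate the vector field $y\, G_t(0,y)$ and to maximize the resulting
terms, as in \cite[Lemma 1(b)]{dlkm}. No second derivative of the kernel
appears. For networks, a single application of the Cauchy--Schwarz
inequality replaces both the entrywise eigenvector estimates of
\cite[Lemma 2]{dlkm} and the subsequent comparison of $d_t$ with $d_{CT}$.
The trace entered only through those entrywise estimates.

The saving is smallest for Theorem~\ref{T:function}, whose original proof
was already short. Formula \eqref{E:radial} replaces the line integral and
gradient bound of \cite[Lemma 1(a)]{dlkm} with the triangle inequality, and
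no optimal coupling is required. The only other estimate in the proof is
\eqref{E:scalar}. It cannot be avoided, since by Example~\ref{X:sharp} the
theorem for point masses implies it.

Two other short arguments suggest themselves for Theorem~\ref{T:function},
but neither gives it at full strength. Passing to roots, as in
\cite{hmm,mn}, and using Minkowski's inequality bounds
$|V_{\alpha,t}^{1/2} - V_{\beta,t}^{1/2}|$ by
$W_2(\alpha,\beta)/\sqrt{4tC}$, in terms of the larger 2-Wasserstein
distance. Applying the Cauchy--Schwarz inequality to
$2\,\E\langle \Psi_t(x), \Psi_t(Y) - \Psi_t(Z) \rangle$, as is usual for
kernel distances, gives $W_1(\alpha,\beta)/(C\sqrt{t})$, which is too
large by a factor $\sqrt{e}$.

\end{document}
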